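# Constant-Rank Factorization, Mixed-Scale Phase Diagrams, and Rank-Drop Obstructions for Estimating Degenerate Transport Costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** optimal transport; minimax estimation; degenerate costs; mixed Hessian; metric entropy; two-ball neighborhoods; dyadic trees; polynomial method.

## Abstract

For a $C^2$ cost on $[0,1]^d$ with $d\ge5$, the optimal transport cost can be estimated from $N$ samples at rate $N^{-2/d}$. We ask which number replaces $d$ when the mixed Hessian $\nabla_x\nabla_yc$ is singular.

Our main theorem says that it is the rank, provided the rank is constant. Suppose that $c$ is $C^2$, with mixed Hessian of constant rank $k\ge1$, near a compact set $Z$ with nonempty interior. Over all pairs of measures with an optimal coupling supported in $Z$, the worst-case plug-in error is of order $N^{-1/2}$ for $k\le3$ and $N^{-2/k}$ for $k\ge5$. No estimator improves on this by more than a logarithmic factor. Neither convexity of the cost nor low dimension of the measures is assumed. The proof shows that locally
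$$c(x,y)=\min_{z}\,[a(x,z)+b(z,y)],\qquad z\in\mathbb R^k .$$
For $k\ge5$ it also gives a phase diagram on pairs of small balls where $\nabla c\neq0$.

We then allow the rank to drop.

First, the rank law fails in finite smoothness. For integers $r\ge2$ and for $r<p<d/2$, there is a $C^r$ cost of rank at most one whose minimax risk is at least of order $(N\log N)^{-p/d}$.

Second, the factorization fails for an explicit quartic polynomial of maximal rank five.

Third, a Chebyshev argument recovers the exponent $2/k$ for a family of quartic costs containing that example, where $k\ge5$ is the maximal rank. General $C^\infty$ costs of nonconstant rank remain open.

## 1 Introduction

Let $c:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous. For compactly supported probability measures, put
$$T_c(P,Q):=\inf_{\pi\in\Pi(P,Q)}\int c\,d\pi .$$
We observe $N$ independent samples from each of $P$ and $Q$, with empirical measures $P_N,Q_N$.

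The manuscript [S] studies this problem for $c=\|x-y\|_2^p$ on two separated balls and finds the exponent $2/d$ when $p>1$ and $d\geq5$. Its Remark 14.5 leaves out $p=1$, where the cost is smooth but degenerate. Its Section 17 passes to general smooth costs, and its Sections 7 and 8 treat a dyadic tree cost. These objects suggest one question: *for a degenerate smooth cost, what is the effective dimension?*

For the Euclidean distance between separated balls, a candidate is visible. Every segment from one ball to the other crosses a separating hyperplane. Hence $\|x-y\|_2=\min_z(\|x-z\|_2+\|z-y\|_2)$, with $z$ ranging over $d-1$ dimensions. A general cost has no triangle inequality and no such hyperplane. We show that the intermediate space exists anyway.

**Theorem (Informal main theorem).** *Let $c$ be $C^2$, with mixed Hessian of constant rank $k\ge5$, near a compact set $Z\subset[0,1]^{2d}$ with nonempty interior. On the pairs having an optimal coupling supported in $Z$, the worst-case plug-in error is of order $N^{-2/k}$. The minimax risk lies between constant multiples of $(N\log N)^{-2/k}$ and $N^{-2/k}$.*

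The rate $N^{-2/d}$ is due to Chizat et al. [5] for the quadratic cost. Manole and Niles-Weed [11] extended it to smooth costs and proved lower bounds under a curvature condition. Hundrieser, Staudt and Munk [8] replaced $d$ by the smaller dimension of the two supports. Kato and Wang [9] determined the dependence on the distance between the measures. These bounds do not exploit degeneracy of the cost, and ours can be much smaller. For the nuclear-norm distance between $3\times3$ matrices with invertible differences, the bound $N^{-2/9}$ of [8, 11] becomes $N^{-1/2}$.

The rank has appeared in other questions. It controls the dimension of optimal plans in Pass [17], and it gives a lower bound on the entropic bias in Nenna and Pegon [14]. Nutz and Zhong [16] found the coefficient $d-1$ in the entropic expansion of Monge's problem. Abelson [1] used the same matrix to bound communication from below.

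Several ingredients of our proof have precedents. For smooth data, the foliation in Section 3 is the classical characteristic foliation [7, Chapter 21]. Our intermediate variable adapts the Minty coordinate used by McCann, Pass and Warren [12]. Costs that are given in factorized form are standard in matching theory [4], and passing entropy bounds through an infimum is the idea of [8].

**Structure of the paper**

(1) Section 2 fixes notation and records the external inputs.

(2) Section 3 proves the factorization.

(3) Section 4 proves the rank law.

(4) Section 5 derives the two-ball phase diagram.

(5) Section 6 gives two obstructions at a drop of rank.

(6) Section 7 recovers the rate for a family of polynomial costs.

(7) Section 8 states what remains open.

No result of [S] is used in the proofs.

## 2 The setting and the external inputs

Write $\mathcal P(X)$ for the probability measures on $X$, and put $\mathcal P_d:=\mathcal P([0,1]^d)$. Let $B$ be the closed unit ball, let $|\cdot|$ be the Euclidean norm, and write $Pf:=\int f\,dP$. For a class $\mathcal C$ of pairs, define
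$$\mathfrak M_N(\mathcal C):=\inf_{\widehat T}\sup_{\mathcal C}\mathbb E|\widehat T-T_c(P,Q)|,\qquad
\mathfrak E_N(\mathcal C):=\sup_{\mathcal C}\mathbb E|T_c(P_N,Q_N)-T_c(P,Q)| .$$
Thus $\mathfrak M_N\le\mathfrak E_N$. For $N\ge2$, set
$$\omega_k(N):=\begin{cases}N^{-1/2},&k\le3,\\ N^{-1/2}\log N,&k=4,\\ N^{-2/k},&k\ge5.\end{cases}$$
Constants may depend on the cost and on fixed sets. They never depend on $N$, on the measures, or on the scales $s$ and $\varepsilon$.

Let $c_{xy}$ denote the mixed Hessian, with rows indexed by $x$.

**Definition 2.1.** A point $(x,y)$ is *$k$-regular* if, on some neighborhood of it, $c$ is $C^2$ and $\operatorname{rank}c_{xy}=k$. We always take $k\ge1$.

On a compact product $U\times V$, the $c$-transforms are
$$g^c(x):=\inf_{y\in V}[c(x,y)-g(y)],\qquad f^c(y):=\inf_{x\in U}[c(x,y)-f(x)].$$
Kantorovich duality provides continuous optimal potentials with $f=g^c$, $g=f^c$ and $|f|,|g|\le2\|c\|_\infty$. Consequently,
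$$|T_c(P_N,Q_N)-T_c(P,Q)|\le\sup_f|(P_N-P)f|+\sup_g|(Q_N-Q)g|,\tag{2.1}$$
where the suprema run over such potentials.

We use three entropy estimates.

**(E1)** (Bronshtein [3].) The concave $1$-Lipschitz functions on $[-1,1]^k$ that vanish at $0$ have uniform $\varepsilon$-entropy at most $C_k\varepsilon^{-k/2}$.

**(E2)** (Dudley; see [18].) Suppose a class is bounded by $1$ and has $\varepsilon$-entropy at most $H(\varepsilon)$ in $L_2(\mu)$ for every probability measure $\mu$. Then
$$\mathbb E\sup_f|(P_N-P)f|\lesssim N^{-1/2}+\inf_{0<\delta\le1}\Big\{\delta+N^{-1/2}\int_\delta^1\sqrt{H(\varepsilon)}\,d\varepsilon\Big\}.$$
For $H(\varepsilon)=C\varepsilon^{-k/2}$, the right side is $O(\omega_k(N))$.

**(E3)** (Mendelson and Vershynin [13].) Points $x_1,\dots,x_M$ are *$\varepsilon$-shattered* by a class if there are levels $s_i$ with the following property. For every $I\subset[M]$, some $f$ in the class has $f(x_i)\le s_i$ for $i\in I$ and $f(x_i)\ge s_i+\varepsilon$ for $i\notin I$. Let $M(\varepsilon)$ be the largest such $M$. For a class bounded by $1$, one may take $H(\varepsilon)=CM(\varepsilon/C)\log(2/\varepsilon)$ in (E2).

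The lower bounds rest on the following result.

**Theorem 2.2** (Niles-Weed and Rigollet [15, Propositions 9 and 10])**.** *Let $S$ be a compact metric space with covering numbers $\asymp\varepsilon^{-k}$, where $k>2p\ge2$. Let $u$ be uniform on $[m]$, and consider distributions $q$ on $[m]$ with $\chi^2(q,u)\le9$.*

(i) *There is a random map $F:[m]\to S$ such that, for each such $q$, with probability at least $0.9$,*
$$m^{-p/k}\,\mathrm{TV}(q,u)\lesssim W_p^p(F_\#q,F_\#u)\lesssim m^{-p/k}\,\mathrm{TV}(q,u)^{1-2p/k}.$$

(ii) *Fix $0<\delta\le1/10$, and let $m=\lceil C\delta^{-1}N\log N\rceil$ with $C$ and $N$ large. Every randomized test of $\mathrm{TV}(q,u)\le\delta$ against $\mathrm{TV}(q,u)\ge1/4$ from $N$ samples has worst-case error probabilities summing to at least $0.9$.*

**Corollary 2.3.** *In this setting, let $\Theta$ be a functional on $\mathcal P(S)^2$ with $W_p^p\le\Theta\le3W_p^p$. For large $N$, its minimax absolute risk is $\gtrsim(N\log N)^{-p/k}$.*

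*Proof.* Fix $\delta$ small. By (i), there is $\theta\asymp(N\log N)^{-p/k}$ such that $\Theta(F_\#q,F_\#u)$ is at most $\theta/2$ under the first hypothesis and at least $\theta$ under the second, each with probability at least $0.9$.

Take an estimator with maximal risk $R$. Draw $F$, push the sample through $F$, simulate a second sample from $F_\#u$, and threshold the estimate at $3\theta/4$. Each error probability of this test is at most $0.1+4R/\theta$. Part (ii) gives $R\ge0.7\,\theta/8$. □

## 3 An exact factorization at constant rank

Throughout this section the origin is $k$-regular. After subtracting affine functions of $x$ and of $y$, we assume that $c$ and $\nabla c$ vanish there.

Permute coordinates so that $x=(x_1,x_2)$ and $y=(y_1,y_2)$, with $x_1,y_1\in\mathbb R^k$ and $A:=c_{x_1y_1}(0,0)$ invertible. Fix $R,\Lambda>0$ such that on $RB\times RB$ the rank is $k$ and
$$\|\nabla^2c\|\le\Lambda,\qquad \|c_{x_1y_1}-A\|\le\tfrac12\|A^{-1}\|^{-1}.$$
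In particular, if $y,y'\in RB$ have the same second component, then
$$|y-y'|\le2\|A^{-1}\|\,|\nabla_{x_1}c(x,y)-\nabla_{x_1}c(x,y')|.\tag{3.1}$$

### 3.1 Sliding onto a slice

The first lemma moves $x$ to the slice $\{x_2=0\}$. The error is quadratic in a quantity that can be read off on the slice.

**Lemma 3.1 (Sliding).** *For every $\eta>0$ there is $s_0>0$ with the following property. For $x,y\in s_0B$ there is $x^*=(w,0)$, with $|w|\le C(|x|+|y|)$, such that for all $y'\in s_0B$,*
$$|c(x,y')-c(x^*,y')-c(x,y)+c(x^*,y)|\le\eta\,|\nabla_{x_1}c(x^*,y')-\nabla_{x_1}c(x^*,y)|^2 .$$
*The constant $C$ does not depend on $\eta$.*

*Proof.* If $k=d$, take $x^*=x$. Assume $k<d$.

*Step 1: the leaves in $y$.* For small $x,y$ and small $v\in\mathbb R^{d-k}$, the implicit function theorem gives a $C^1$ map $\sigma(x,y,v)=(\sigma_1(x,y,v),v)$ with
$$\nabla_{x_1}c(x,\sigma)=\nabla_{x_1}c(x,y),\qquad\sigma(x,y,y_2)=y .$$
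The first $k$ rows of $c_{xy}(x,\sigma)$ annihilate $\partial_v\sigma$. They span all the rows, because the rank is $k$. Hence $\nabla_xc(x,\sigma)$ does not depend on $v$, and
$$\nabla_xc(x,\sigma(x,y,v))=\nabla_xc(x,y).\tag{3.2}$$

Differentiating (3.2) in $y$ gives $c_{xy}(x,\sigma)\,\partial_y\sigma=c_{xy}(x,y)$. Both mixed Hessians have rank $k$, so they have the same range. Call it $\mathcal R(x,y)$.

Differentiating (3.2) in $x$ gives
$$c_{xx}(x,y)-c_{xx}(x,\sigma)=c_{xy}(x,\sigma)\,\partial_x\sigma .$$
The left side is symmetric, and the right side has range in $\mathcal R(x,y)$. So both sides vanish on $\mathcal R(x,y)^\perp$. The second component of $\partial_x\sigma$ is zero and $c_{x_1y_1}$ is invertible. It follows that
$$\partial_x\sigma(x,y,v)\,e=0\qquad\text{for all }e\in\mathcal R(x,y)^\perp .\tag{3.3}$$

*Step 2: the leaves form a product.* Apply (3.2) with the roles of $x$ and $y$ exchanged, and move the second component of $x$ linearly to zero. This gives a $C^1$ path $\gamma_t$ from $x$ to a point $x^*=(w,0)$, along which $\nabla_yc(\gamma_t,y)$ is constant. The path stays within $C(|x|+|y|)$ of the origin, and $\dot\gamma_t\in\mathcal R(\gamma_t,y)^\perp$.

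By (3.3), the point $y^v:=\sigma(\gamma_t,y,v)$ does not depend on $t$. Since $c_{xy}(\gamma_t,y^v)$ has range $\mathcal R(\gamma_t,y)$, the vector $\nabla_yc(\gamma_t,y^v)$ does not depend on $t$ either. Thus
$$H:=c(x,\cdot)-c(x^*,\cdot)$$
has zero gradient at every $y^v$. The family $v\mapsto y^v$ is $C^1$ and passes through $y$, so $H(y^v)=H(y)$.

*Step 3: Taylor expansion.* Given $y'$, take $v=y_2'$. Then
$$|H(y')-H(y)|=|H(y')-H(y^v)|\le\tfrac12\sup_{Cs_0B}\|\nabla^2H\|\;|y'-y^v|^2 .$$
The supremum tends to zero with $s_0$, uniformly in $x$ and $y$, because $c_{yy}$ is continuous. By (3.1) and (3.2),
$$|y'-y^v|\le2\|A^{-1}\|\,|\nabla_{x_1}c(x^*,y')-\nabla_{x_1}c(x^*,y)|.$$
Choosing $s_0$ small proves the lemma. □

### 3.2 The intermediate variable

**Theorem 3.2 (Exact factorization).** *There are constants $s_0,C_0>0$, bounded functions $a(x,z)$ and $b(z,y)$, and a map $\zeta(x,y)$, defined for $x,y\in s_0B$ and $z\in I_{s_0}$, where $I_s:=[-C_0s,C_0s]^k$, such that:*

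(i) *$\zeta(sB\times sB)\subset I_s$ for every $s\le s_0$;*

(ii) *$0\le a(x,z)+b(z,y)-c(x,y)\le18\Lambda\,|z-\zeta(x,y)|^2$;*

(iii) *$|\nabla_zb(z,y)|\le C(|z|+|y|)$ and $\|\nabla_z^2b\|\le6\Lambda$.*

*In particular, $c(x,y)=\min_{z\in I_s}[a(x,z)+b(z,y)]$ on $sB\times sB$.*

*Proof.* Use Lemma 3.1 with $\eta=1/(12\Lambda)$, and shrink $s_0$ as needed below. Define
$$F_{z,y}(w):=c((w,0),y)-\Lambda|w-z|^2,\qquad b(z,y):=\max_{|w|\le R}F_{z,y}(w),$$
$$a(x,z):=\max_{|y'|\le s_0}[c(x,y')-b(z,y')].$$

The Hessian of $F_{z,y}$ lies between $-3\Lambda I$ and $-\Lambda I$, and $|\nabla F_{z,y}(0)|\le\Lambda(|y|+2|z|)$. So its maximizer $\hat w(z,y)$ is unique, satisfies $|\hat w|\le|y|+2|z|$, and is interior. The implicit function theorem gives
$$\partial_z\hat w=2\Lambda(2\Lambda I-c_{x_1x_1})^{-1},$$
which has norm at most $2$. Since $\nabla_zb=2\Lambda(\hat w-z)$, part (iii) follows.

Now fix $x,y$, and take $x^*=(w,0)$ from Lemma 3.1. Set
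$$\zeta=\zeta(x,y):=w-\frac{\nabla_{x_1}c(x^*,y)}{2\Lambda}.$$
This proves (i) for a suitable $C_0$. It also gives $\hat w(\zeta,y)=w$.

For $y'\in s_0B$, put
$$G:=\nabla F_{\zeta,y'}(w)=\nabla_{x_1}c(x^*,y')-\nabla_{x_1}c(x^*,y).$$
Evaluating $F_{\zeta,y'}$ at $w+G/(3\Lambda)$, and using strong concavity, we obtain
$$b(\zeta,y')\ge F_{\zeta,y'}(w)+\frac{|G|^2}{6\Lambda},\qquad|\hat w(\zeta,y')-w|\le\frac{|G|}{\Lambda}.\tag{3.4}$$

Consider
$$E_{y'}(z):=c(x,y')-b(z,y')-c(x,y)+b(z,y).$$
The middle expression in (ii) equals $\max_{y'}E_{y'}(z)$. It is nonnegative because $E_y=0$. Lemma 3.1, (3.4) and (iii) give
$$E_{y'}(\zeta)\le\Big(\eta-\frac1{6\Lambda}\Big)|G|^2=-\frac{|G|^2}{12\Lambda},\qquad|\nabla E_{y'}(\zeta)|\le2|G|,\qquad\|\nabla^2E_{y'}\|\le12\Lambda .$$
Therefore
$$E_{y'}(z)\le-\frac{|G|^2}{12\Lambda}+2|G|\,|z-\zeta|+6\Lambda|z-\zeta|^2\le18\Lambda|z-\zeta|^2 .$$
This proves (ii). □

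### 3.3 Entropy of the potentials

**Proposition 3.3.** *For $s$ sufficiently small, let $U,V\subset sB$ be nonempty compact sets. Consider the functions $g^c$ on $U$, with $g$ bounded on $V$, each shifted to vanish at a fixed point of $U$. This class is bounded by $Cs^2$ and has uniform $\varepsilon$-entropy at most $C(s^2/\varepsilon)^{k/2}$. The same holds with $U$ and $V$ exchanged.*

*Proof.* The first assertion holds because $|\nabla c|\le Cs$ on $sB\times sB$. By Theorem 3.2,
$$g^c(x)=\inf_{z\in I_s}[a(x,z)+h(z)],\qquad h(z):=\inf_{y\in V}[b(z,y)-g(y)].$$
By part (iii), the function $h(z)-3\Lambda|z|^2$ is concave and $Cs$-Lipschitz on $I_s$. After rescaling, (E1) bounds the entropy of the functions $h-h(0)$ by $C(s^2/\varepsilon)^{k/2}$.

The map $h\mapsto g^c$ is a contraction in the uniform norm and commutes with adding constants. This proves the entropy bound. The last assertion follows by applying the same argument to the transposed cost. □

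**Corollary 3.4 (Separable approximation).** *Suppose every point of a compact product $X\times Y$ is $k$-regular. For $0<\varepsilon\le1$ there are $O(\varepsilon^{-k/2})$ pairs of functions $(a_i,b_i)$ such that*
$$c(x,y)\le\min_i\,[a_i(x)+b_i(y)]\le c(x,y)+\varepsilon\qquad\text{on }X\times Y.\tag{3.5}$$

*Proof.* Cover $X\times Y$ by finitely many products of balls on which Theorem 3.2 applies. On each, restrict $z$ to a net of mesh $\sqrt{\varepsilon/(18\Lambda)}$. Extend the resulting functions by a large constant outside their balls. □

## 4 The rank law

For a compact set $Z\subset[0,1]^d\times[0,1]^d$, let $\mathcal C(Z)$ be the class of pairs in $\mathcal P_d^2$ that have an optimal coupling supported in $Z$. If $Z=X\times Y$, this is all of $\mathcal P(X)\times\mathcal P(Y)$.

### 4.1 The upper bound

An empirical optimal coupling may leave $Z$. The proof avoids this difficulty by localizing the empirical potentials along the population coupling.

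**Proposition 4.1.** *If every point of $Z$ is $k$-regular, then $\mathfrak E_N(\mathcal C(Z))\lesssim\omega_k(N)$.*

*Proof.* Partition $Z$ into finitely many Borel sets $Z_i\subset U_i\times V_i$. Here $U_i,V_i\subset[0,1]^d$ are compact, and Proposition 3.3 applies to them after translation and subtraction of fixed affine functions.

Let $\pi$ be an optimal coupling supported in $Z$. Take two independent samples of size $N$ from $\pi$, with empirical measures $\pi_N,\pi_N'$. Realize $P_N$ as the first marginal of $\pi_N$, and $Q_N$ as the second marginal of $\pi'_N$.

Let $(\hat f,\hat g)$ be optimal potentials for $(P_N,Q_N)$ on the whole cube. Using $c$-transforms on $U_i\times V_i$, put $f_i:=\hat g^c$ and $g_i:=f_i^c$. Then $f_i\ge\hat f$ on $U_i$, $g_i\ge\hat g$ on $V_i$, and $f_i+g_i\le c$ on the product. Define
$$\bar f(x,y):=\sum_i\mathbf 1_{Z_i}(x,y)f_i(x),\qquad\bar g(x,y):=\sum_i\mathbf 1_{Z_i}(x,y)g_i(y).$$
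Since $\bar f+\bar g\le c$ on $Z$,
$$T_c(P_N,Q_N)\le\pi_N\bar f+\pi_N'\bar g\le T_c(P,Q)+(\pi_N-\pi)\bar f+(\pi_N'-\pi)\bar g .$$
By Proposition 3.3, the functions $\bar f,\bar g$ belong to fixed bounded classes of uniform entropy $O(\varepsilon^{-k/2})$. By (E2), the positive part of the error has expectation $O(\omega_k(N))$.

For the negative part, take population optimal potentials $(f,g)$. Then
$$T_c(P_N,Q_N)-T_c(P,Q)\ge(P_N-P)f+(Q_N-Q)g .$$
The right side has expected absolute value $O(N^{-1/2})$. □

### 4.2 Lower bounds on a slice

For a point $(x_0,y_0)$, write
$$\mathcal C_s:=\mathcal P(x_0+sB)\times\mathcal P(y_0+sB).$$

**Proposition 4.2.** *Suppose $c$ is $C^2$ near $(x_0,y_0)$. The following hold for all small $s$ and large $N$, with thresholds independent of each other.*

(i) *If $\nabla c(x_0,y_0)\ne0$, then $\mathfrak M_N(\mathcal C_s)\gtrsim sN^{-1/2}$.*

(ii) *If $\operatorname{rank}c_{xy}(x_0,y_0)\ge k\ge5$, then*
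$$\mathfrak E_N(\mathcal C_s)\gtrsim s^2N^{-2/k},\qquad
\mathfrak M_N(\mathcal C_s)\ge C^{-1}s^2(N\log N)^{-2/k}-CsN^{-1/2}.$$

*Proof.* For (i), we may assume $\nabla_xc(x_0,y_0)\ne0$. Take $Q=\delta_{y_0}$, and let $P$ range over measures on two points of $x_0+sB$ whose costs to $y_0$ differ by an amount $\asymp s$. The target is then an affine function of a Bernoulli mean, with slope $\asymp s$.

For (ii), translate the point to the origin and subtract the affine part of $c$. Choose an invertible $k\times k$ block $A$ of $c_{xy}(0,0)$, and let $c_0(w,v)$ be the restriction of the cost to the corresponding coordinate subspaces. Let $\Lambda$ bound its Hessian near the origin.

The function $w\mapsto c_0(w,v)+\Lambda|w|^2$ has Hessian between $\Lambda I$ and $3\Lambda I$. For small $v$, let $\tau(v)$ be its minimizer near zero and $\psi(v)$ its minimum. Then $\tau(0)=0$ and
$$D\tau(0)=-(\nabla_w^2c_0(0,0)+2\Lambda I)^{-1}A,$$
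so $\tau$ is a local $C^1$ diffeomorphism. With $\varphi(w):=-\Lambda|w|^2$,
$$\tfrac\Lambda2|w-\tau(v)|^2\le c_0(w,v)-\varphi(w)-\psi(v)\le\tfrac{3\Lambda}2|w-\tau(v)|^2 .$$
Now restore the affine part of $c$ by adding it to $\varphi$ and $\psi$.

Let $S=[0,\delta s]^k$, with $\delta$ a small constant. For $\mu,\nu\in\mathcal P(S)$, place $P=\mu$ and $Q=(\tau^{-1})_\#\nu$ on the two coordinate subspaces. Then $(P,Q)\in\mathcal C_s$, and
$$T_c(P,Q)=P\varphi+Q\psi+\tfrac\Lambda2\,\Theta(\mu,\nu),\qquad W_2^2\le\Theta\le3W_2^2 .\tag{4.1}$$

The functions $\varphi,\psi$ oscillate by $O(s)$ on the supports, so sample means estimate the linear terms with error $O(sN^{-1/2})$. Corollary 2.3, rescaled to $S$, gives the minimax bound.

For the plug-in bound, take $\mu=\nu$ uniform on $S$. By (4.1), the bias is at least $\frac\Lambda2\mathbb EW_2^2(\mu_N,\nu_N)$. A uniform point of $S$ lies at distance $\gtrsim sN^{-1/k}$ from any given $N$ points with probability at least $1/2$. Hence the bias is $\gtrsim s^2N^{-2/k}$. □

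### 4.3 The main theorem

**Theorem 4.3 (Rank law).** *Let $c$ be continuous, and let $Z\subset[0,1]^{2d}$ be a compact set of $k$-regular points with nonempty interior. For large $N$, the risks on $\mathcal C(Z)$ satisfy the following.*

(i) *If $k\le3$, then $\mathfrak M_N\asymp\mathfrak E_N\asymp N^{-1/2}$.*

(ii) *If $k=4$, then $N^{-1/2}\lesssim\mathfrak M_N\le\mathfrak E_N\lesssim N^{-1/2}\log N$.*

(iii) *If $k\ge5$, then $(N\log N)^{-2/k}\lesssim\mathfrak M_N\le\mathfrak E_N\asymp N^{-2/k}$.*

*Proof.* The upper bounds are Proposition 4.1. Since $k\ge1$, some interior point of $Z$ has $\nabla c\ne0$. At that point, $\mathcal C_s\subset\mathcal C(Z)$ for a fixed small $s$. Apply Proposition 4.2. □

**Remark 4.4 (Examples).** The theorem applies when $Z$ lies in any of the following regions.

| Cost | Region | Dimension | Rank |
|---|---|---|---|
| $\sqrt{q(x-y)}$, with $q$ a nondegenerate quadratic form of any signature | $q(x-y)>0$ | $d\geq2$ | $d-1$ |
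| Nuclear norm of $x-y$, for $n\times n$ matrices, $n\geq2$ | $x-y$ invertible | $n^2$ | $n(n-1)/2$ |
| Operator norm of $x-y$, for $n\times n$ matrices, $n\geq2$ | simple top singular value | $n^2$ | $2n-2$ |
| The quartic cost (6.1) below | $c>0$ | $6$ | $5$ |

In the first row, the Hessian has kernel $\mathbb R(x-y)$. In the second, the gradient is the orthogonal polar factor. In the third, it is the top singular matrix $uv^\top$. Both of these gradient maps are submersions onto orbits of $O(n)\times O(n)$, by equivariance. The last rank is computed in (7.1).

## 5 A mixed-scale phase diagram on two-ball neighborhoods

**Corollary 5.1.** *Let $(x_0,y_0)$ be $k$-regular, with $k\ge5$ and $\nabla c(x_0,y_0)\ne0$. There are $s_0,N_0$ such that, for $0<s\le s_0$ and $N\ge N_0$,*
$$sN^{-1/2}+s^2(N\log N)^{-2/k}\ \lesssim\ \mathfrak M_N(\mathcal C_s)\ \le\ \mathfrak E_N(\mathcal C_s)\ \asymp\ sN^{-1/2}+s^2N^{-2/k}.$$
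*In particular, the minimax risk is of order $sN^{-1/2}$ whenever $s\lesssim N^{2/k-1/2}$.*

*Proof.* Each potential is the sum of a fixed affine function, a constant, and a member of the class in Proposition 3.3. In (2.1), the affine function contributes $O(sN^{-1/2})$ and the constant contributes nothing. By (E2), the remaining class contributes $O(s^2N^{-2/k})$.

The lower bounds follow by combining the two parts of Proposition 4.2. □

**Remark 5.2.** Take $c=\|x-y\|_2^p$ and balls of radius $s$ whose centers are at distance $r$. After dilation, the critical width is $rN^{2/k-1/2}$. For $p>1$ one has $k=d$, which is the width found in [S, Section 15]. For $p=1$ one has $k=d-1$, so the corollary covers the omitted case when $d\ge6$.

## 6 Two obstructions at a drop of rank

One might expect a smaller rank at some points only to help. We now show that constancy of the rank is a real hypothesis.

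### 6.1 The dyadic tree cost has an extension of rank at most one

The construction is in the spirit of Kaufman's singular map [10]. It places the tree cost of [S, Section 7] inside a Euclidean cost.

**Theorem 6.1.** *Let $r\ge2$ be an integer and let $r<p<d/2$. There is a $C^r$ cost with $\operatorname{rank}c_{xy}\le1$ everywhere such that, for large $N$,*
$$\mathfrak M_N(\mathcal P_d^2)\gtrsim(N\log N)^{-p/d}.$$

*Proof.* Choose $\lambda\in(2^{-p/r},1/2)$. Start with $[0,1]^d$ as generation zero. Divide each cube into its $2^d$ dyadic subcubes $R^+$. Inside each, keep the concentric cube $R$ whose side is $\lambda$ times the side of the parent. Let $\mathcal D_j$ be the resulting cubes of generation $j$, and let $S$ be the limiting Cantor set.

Let $\chi_R$ be rescaled copies of one smooth function, equal to $1$ on $R$ and supported in the interior of $R^+$. Define
$$c(x,y):=-\sum_{j\ge1}\big(2^{-jp}-2^{-(j+1)p}\big)\sum_{R\in\mathcal D_j}\chi_R(x)\chi_R(y).$$
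The $j$-th term has $C^r$ norm $O((2^{-p}\lambda^{-r})^j)$, so $c\in C^r$.

The shells $\operatorname{int}R^+\setminus R$ are pairwise disjoint across all generations. At each $x$, therefore, at most one $\nabla\chi_R(x)$ is nonzero. So $c_{xy}$ is a multiple of a single matrix $\nabla\chi_R(x)\nabla\chi_R(y)^\top$, and its rank is at most one.

For distinct $x,y\in S$, put $\rho(x,y)=2^{-J}$, where $J$ is the first generation that separates them. The sum telescopes to $c=\rho^p-2^{-p}$ on $S\times S$. The ultrametric space $(S,\rho)$ has covering numbers $\asymp\varepsilon^{-d}$, so Corollary 2.3 applies. □

For $r=2$ and $p$ close to $2$, this nearly matches the bound $N^{-2/d}$ that holds for every $C^2$ cost [8].

### 6.2 A polynomial cost that does not factor

Write $x=(\alpha,u)$ and $y=(\beta,v)$, with all four components in $\mathbb R^3$, and let
$$c(x,y):=|\phi(x,y)|^2,\qquad\phi(x,y):=\alpha-\beta+u\times v.\tag{6.1}$$
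By (7.1) below, the rank is $5$ where $\phi\ne0$ and $3$ where $\phi=0$. Away from the zero set, Corollary 3.4 therefore gives $O(\varepsilon^{-5/2})$ terms.

**Proposition 6.2.** *For the cost (6.1) on $[0,1]^6\times[0,1]^6$, every family satisfying (3.5) has $\gtrsim\varepsilon^{-3}$ members.*

*Proof.* Parametrize part of $\{\phi=0\}$ by
$$(\alpha,u,v)\in[\tfrac13,\tfrac23]^3\times[0,\tfrac13]^6 .$$
Let $S_i$ be the set of parameters where $a_i(x)+b_i(y)\le\varepsilon$. These sets cover the parameter box. It suffices to show that each has outer measure $O(\delta^6)$, where $\delta:=\sqrt{2\varepsilon}$.

For two points $(x,y),(x',y')$ of $S_i$, inequality (3.5) gives $c(x,y')+c(x',y)\le2\varepsilon$. Thus $|\phi(x,y')|\le\delta$ whenever $x$ and $y'$ lie in the respective projections of $S_i$. This has two consequences. For fixed $u$, the coordinate $\alpha$ is confined to a ball of radius $\delta$. Also, an alternating sum of four values of $\phi$ gives
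$$|(u-u')\times(v-v')|\le4\delta$$
for all $u,u'$ and $v,v'$ occurring in $S_i$.

Let $K$ and $L$ be the closed convex hulls of these differences in $u$ and in $v$. Then $|\xi\times\xi'|\le4\delta$ for $\xi\in K$ and $\xi'\in L$. Moreover, $S_i$ has outer measure $\lesssim\delta^3\operatorname{vol}K\operatorname{vol}L$.

We may assume that $K$ has interior. Let its John ellipsoid have semiaxes $t_1\ge t_2\ge t_3$, so that $\operatorname{vol}K\lesssim t_1t_2t_3$. In the corresponding orthonormal frame, testing with the first two axes shows that every $\xi'\in L$ satisfies
$$|\xi_2'|,|\xi_3'|\le4\delta/t_1,\qquad|\xi_1'|\le4\delta/t_2 .$$
Hence $\operatorname{vol}K\operatorname{vol}L\lesssim\delta^3t_3/t_1\le\delta^3$, as required. □

The example uses a classical fact. The skew-symmetric $3\times3$ matrices have rank at most two, but their noncommutative rank is three [6].

## 7 A polynomial method across the drop

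Proposition 6.2 rules out a five-dimensional factorization with the properties in Theorem 3.2. Nevertheless, the statistical exponent of (6.1) is $2/5$. To prove this, we replace covering by linear algebra. The tools are Chebyshev polynomials, a tensor power, and the rank of a perturbed identity matrix, as in [2].

For a cost on $[0,1]^d\times[0,1]^d$, define
$$\mathcal V_m:=\operatorname{span}\{c(\cdot,y)^l:\ y\in[0,1]^d,\ 0\le l\le m\}.$$

**Theorem 7.1.** *Let $c$ be continuous, and suppose that $\dim\mathcal V_m\le Am^\kappa$ for all $m\ge1$, where $\kappa>0$. Then*
$$\mathfrak E_N(\mathcal P_d^2)\lesssim N^{-\min\{1/2,\,2/\kappa\}}(\log N)^{C}.$$

*Proof.* Rescale so that $|c|\le1/2$. The potentials in (2.1) are then bounded by $1$. We bound their shattering numbers for $0<\varepsilon\le1$.

*Step 1: a matrix with a gap.* Suppose the potentials $f=g^c$ $\varepsilon$-shatter $x_1,\dots,x_M$ at levels $s_i$. For each $j$, choose $f$ with $f(x_j)\le s_j$ and $f(x_i)\ge s_i+\varepsilon$ for $i\ne j$. Let $y_j$ attain the infimum defining $f(x_j)$, and put $t_j:=c(x_j,y_j)-s_j$. Then $t_j\le g(y_j)$, so the matrix
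$$D_{ij}:=c(x_i,y_j)-s_i-t_j$$
has $D_{jj}=0$ and $D_{ij}\ge\varepsilon$ for $i\ne j$. Also $D_{ij}\le D_{ij}+D_{ji}\le2$.

Shattering by the potentials in $y$ produces a matrix of the same form.

*Step 2: a tensor power.* Put
$$n:=\lceil\log(2M/\varepsilon)\rceil,\qquad m:=\big\lceil n\sqrt{2n/\varepsilon}\,\log(2M)\big\rceil .$$
For $I,J\in[M]^n$, set $D_{IJ}:=\sum_{h=1}^nD_{i_hj_h}$. These entries vanish on the diagonal and lie in $[\varepsilon,2n]$ elsewhere.

Let $q$ be the Chebyshev polynomial of degree $m$ for the interval $[\varepsilon,2n]$, normalized by $q(0)=1$. On that interval,
$$|q|\le2\exp\big(-2m\sqrt{\varepsilon/(2n)}\big)<M^{-n}.$$
So the matrix $(q(D_{IJ}))$ is strictly diagonally dominant and has rank $M^n$.

*Step 3: counting dimensions.* Fix $J$. As a function of $I$, the column $q(D_{IJ})$ is a linear combination of functions
$$\Big(\sum_{h=1}^n s_{i_h}\Big)^l\prod_{h=1}^nv_h(x_{i_h}),\qquad0\le l\le m,\quad v_h\in\mathcal V_m .$$
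Therefore $M^n\le(m+1)(Am^\kappa)^n$.

Since $m\lesssim\varepsilon^{-1/2}n^{5/2}$, the factor $(m+1)^{1/n}$ is bounded. We obtain $M\lesssim\varepsilon^{-\kappa/2}\log^{5\kappa/2}(2M/\varepsilon)$, and hence
$$M\lesssim\varepsilon^{-\kappa/2}\log^{5\kappa/2}(2/\varepsilon).$$
Now apply (E3), (E2) and (2.1). □

**Corollary 7.2 (Rank law for quartic incidence costs).** *Write $x=(\alpha,u)$ and $y=(\beta,v)$, with $\alpha,\beta\in\mathbb R^j$ and $u,v\in\mathbb R^{d-j}$. Let $L$ be any bilinear map with values in $\mathbb R^j$, and let*
$$c(x,y)=|\alpha-\beta+L(u,v)|^2 .$$
*If the maximal rank $k$ of $c_{xy}$ is at least $5$, then for large $N$,*
$$(N\log N)^{-2/k}\lesssim\mathfrak M_N(\mathcal P_d^2)\le\mathfrak E_N(\mathcal P_d^2)\lesssim N^{-2/k}(\log N)^C .$$

*Proof.* Put $\phi=\alpha-\beta+L(u,v)$. Then $\nabla_xc=2(\phi,\ \phi\cdot L(\cdot,v))$. For fixed $x$, use $(\phi,v)$ as coordinates in place of $y$. The Jacobian of $\nabla_xc$ becomes block triangular, so
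$$\operatorname{rank}c_{xy}=j+\operatorname{rank}(\phi\cdot L),\tag{7.1}$$
where $\phi\cdot L$ is a scalar bilinear form. Thus $k=j+\max_\theta\operatorname{rank}(\theta\cdot L)$. This rank is attained on a dense open set, so Proposition 4.2 gives the lower bound.

For the upper bound, consider the grid
$$\mathcal G_m:=\{1\}\times\{0,\dots,2m\}^{j-1}.$$
For $l\le m$, the powers $(\theta\cdot\phi)^{2l}$ with $\theta\in\mathcal G_m$ span all homogeneous polynomials of degree $2l$ in $\phi$. Indeed, interpolation in $\theta$ recovers every monomial. In particular, they span $c^l=|\phi|^{2l}$.

For fixed $\theta$, the functions $\theta\cdot\phi(\cdot,y)$ lie in the span of $1$, of $\theta\cdot\alpha$, and of at most $k-j$ fixed linear forms in $u$. Their powers of degree at most $2m$ therefore span a space of dimension $O(m^{k-j+1})$. Summing over the $O(m^{j-1})$ grid points gives $\dim\mathcal V_m\lesssim m^k$. Theorem 7.1 completes the proof. □

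## 8 What remains open after the rank law?

**Discussion 8.1.** At constant rank, Theorem 4.3 determines the exponent for every $C^2$ cost, and it determines the exact plug-in order when $k\ne4$. We have not closed the logarithmic gap at $k=4$, nor the one in the minimax bounds for $k\ge5$.

When the rank drops, Theorem 6.1 shows that no fixed finite degree of smoothness saves the law in all dimensions. Proposition 6.2 shows that the factorization can fail even for a polynomial, while Corollary 7.2 shows that the rate can survive that failure. This suggests the following statement, which we have not proved.

**Conjecture 8.2.** Let $c$ be $C^\infty$, and let $k\ge5$ be the maximal rank of $c_{xy}$ on $[0,1]^{2d}$. Then $\mathfrak M_N(\mathcal P_d^2)=N^{-2/k+o(1)}$.

The lower bound follows from Proposition 4.2. For polynomial costs, the upper bound would follow from $\dim\mathcal V_m=m^{k+o(1)}$. We do not know whether this always holds.
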